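# Minimum Vulnerability from One Minimum-Cost Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimum vulnerability problem asks for $k$ paths between two vertices of a capacitated directed graph, where an edge incurs its cost once more than $r$ of the paths use it. Assadi et al. stated a $\lfloor k/(r+1)\rfloor$-approximation based on a primal-dual algorithm. We give a short proof that a single minimum-cost flow computation achieves this factor, for all $0\le r<k$ and arbitrary capacities and nonnegative costs. The same analysis reproves their polynomial-time exact algorithm for fixed $k$ and $r\ge1$. For the minimum shared edges problem (unit costs, $r=1$, no capacities) on graphs with $n$ vertices and no parallel edges, we also replace the proof of their $O(n^{3/4})$ factor by a short count that gives $O(n^{2/3})$.

## 1 Introduction

This note concerns two routing problems in which one pays for edges that lie on too many paths. The first was introduced by Omran et al. [8], and its generalization by Assadi et al. [2].

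**Problem 1 (Minimum Shared Edges, MSE).** The input is a directed graph $G=(V,E)$, vertices $s\ne t$, and an integer $k\ge2$. Choose $k$ paths from $s$ to $t$ so that as few edges as possible lie on two or more of them.

**Problem 2 (Minimum Vulnerability).** The input is a directed graph $G=(V,E)$ with costs $c_e\ge0$ and integer capacities $U_e$, vertices $s\neq t$, and integers $0\le r<k$. Choose $k$ paths from $s$ to $t$, at most $U_e$ of which use any edge $e$. An edge on more than $r$ of the paths is *vulnerable*. Minimize the total cost of the vulnerable edges.

MSE is the case $r=1$, $c_e=1$, $U_e=k$. The case $r=0$ is the minimum edge-cost flow problem. Throughout, $G$ has $n$ vertices and $m$ edges, with no loops or parallel edges.

**Previous Work.** Krumke et al. [7] obtained a $k$-approximation for $r=0$, from which Omran et al. [8] derived a $(k-1)$-approximation for MSE. Assadi et al. [2] presented the factor $\lfloor k/(r+1)\rfloor$, an exact algorithm for fixed $k$ and $r\ge1$, and the factor $O(\min\{n^{3/4},m^{1/2}\})$ for MSE. Later, Fluschnik et al. [4] showed that undirected MSE is fixed-parameter tractable in $k$. Zhao et al. [11] gave a polynomial-time algorithm for every fixed $k$ that also covers $r=0$, with a larger exponent.

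Replacing a fixed charge by a linear cost is an old idea, and it underlies [7, 8]. For $r=1$, the objective we minimize is the *sharability* of [10, 12]. Cutting a graph at the levels of a dual potential is also standard, and potentials of minimum-cost flows play a role in [11]. Our contribution is the cut-by-cut comparison with an optimal solution in Theorem 4. Section 3 keeps the idea from [2] of dynamic programming over nested cuts. Section 4 uses the algorithm of [2] for MSE, with our flow substituted, and the layer count of Even and Tarjan [3] and Karzanov [6].

**Our results.** We take the approximation factor of [2, Theorem 4] as the main theorem, and also reprove the other two algorithmic theorems of that paper. Theorem numbers refer to its conference version.

- For all $0\le r<k$, one minimum-cost flow is a $\lfloor k/(r+1)\rfloor$-approximation (Theorem 4). The proof needs no covering program and no iterative construction of a dual solution. It also avoids a step of the printed primal-dual proof that can fail, as the remark in Section 2 shows.
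- For fixed $k$ and $r\ge1$, the problem is solvable exactly in $O(m^{2(k-r)}n^3)$ time (Theorem 6). The nested cuts come from the potential of Section 2, in place of an induction on contracted graphs.
- MSE has an $O(\min\{n^{2/3},m^{1/2}\})$-approximation (Theorem 7). The extremal lemma on acyclic graphs used in [2] is no longer needed.

We use only standard facts about network flows, and no result of [2].

## 2 A Minimum-Cost Flow Algorithm

We assume that the instance is feasible, that $1\le U_e\le k$, and that no vertex is isolated. A *flow* is an integral $s$-$t$ flow of value $k$ that respects the capacities. Any solution defines a flow. Conversely, a flow decomposes into $k$ paths and some cycles, and dropping the cycles creates no vulnerable edge. We therefore work with flows, and write OPT for the optimal cost.

For a vector $x$ on the edges, let $x(A)=\sum_{e\in A}x_e$. Let $\delta^+(S)$ and $\delta^-(S)$ be the sets of edges leaving and entering a vertex set $S$. Every flow $g$ satisfies

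$$g(\delta^+(S))-g(\delta^-(S))=k\,\big(\mathbf 1[s\in S]-\mathbf 1[t\in S]\big).\tag{1}$$

Our algorithm charges $c_e$ for every unit on $e$ beyond the first $r$.

**Algorithm 1** LINEAR-CHARGE

1. Replace each edge $e$ by a *free* copy, of capacity $\min\{r,U_e\}$ and unit cost $0$, and a *paid* copy, of capacity $\max\{U_e-r,0\}$ and unit cost $c_e$.
2. Find an integral minimum-cost $s$-$t$ flow of value $k$.
3. Return $f$, where $f_e$ is the total flow on the two copies of $e$.

We use the usual optimality conditions [1, Chapter 9]. A minimum-cost flow admits a potential $p:V\to\mathbb R$ such that, for every arc $(u,v)$ of unit cost $\gamma$, we have $p(v)-p(u)\ge\gamma$ if the arc carries flow, and $p(v)-p(u)\le\gamma$ if it is not saturated. Fix such a $p$, and put $\Delta_e=p(v)-p(u)$ for $e=(u,v)$.

**Lemma 3.** *Every edge $e$ satisfies the following.*

*(a) If $f_e>0$, then $\Delta_e\ge0$.*

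*(b) If $f_e>r$, then $\Delta_e\ge c_e$.*

*(c) If $\Delta_e>0$ and $f_e<U_e$, then $f_e\ge r$ and $\Delta_e\le c_e$.*

*Proof.* In (a) some copy of $e$ carries flow, and in (b) the paid copy does. In (c) the free copy is saturated because $\Delta_e>0$. Since $f_e<U_e$, that copy has capacity $r$ and the paid copy is not saturated. □

For real $\theta$, let $P_\theta=\{v:p(v)\le\theta\}$ and $C_\theta=\delta^+(P_\theta)$. An edge with $\Delta_e>0$ lies in $C_\theta$ for an interval of values $\theta$ of length $\Delta_e$. The other edges lie in no $C_\theta$. By (a), $f$ sends nothing into $P_\theta$. Hence (1) gives, for every flow $g$,

$$f(C_\theta)\le k\qquad\text{and}\qquad f(C_\theta)\le g(C_\theta).\tag{2}$$

**Theorem 4.** *For all $0\le r<k$, Algorithm 1 is a $\lfloor k/(r+1)\rfloor$-approximation for the minimum vulnerability problem. It runs in $O(m^2\log^2 n)$ time.*

*Proof.* Put $q=\lfloor k/(r+1)\rfloor\ge1$. Let $g$ be an optimal solution, and let $T$ and $T^*$ be the sets of vulnerable edges of $f$ and $g$. Spread the cost of each edge with $\Delta_e>0$ evenly over its interval, with density $w_e=c_e/\Delta_e$. We claim that every $C=C_\theta$ satisfies

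$$w(T\cap C)\le q\cdot w(T^*\cap C).\tag{3}$$

This is clear if $T\cap C\subseteq T^*$. Otherwise $f$ exceeds $g$ on some edge of $C$, so by (2) another edge $e\in C$ has $f_e<g_e\le U_e$. By (c), $g_e>f_e\ge r$ and $w_e\ge1$. Thus $w(T^*\cap C)\ge1$. On the other hand, $T\cap C$ has at most $q$ edges by (2), and each has density at most $1$ by (b). This proves (3).

By (b), every edge of $T$ with positive cost has $\Delta_e>0$. Integrating (3) therefore gives

$$c(T)=\int w(T\cap C_\theta)\,d\theta\;\le\; q\int w(T^*\cap C_\theta)\,d\theta\;\le\; q\,c(T^*)=q\cdot\mathrm{OPT}.$$

Orlin's algorithm [9] finds a minimum-cost flow on $N$ nodes and $M$ arcs in $O(M\log N\,(M+N\log N))$ time. Here $N,M=O(m)$, even if we subdivide parallel copies, and $m\le n^2$. □

This running time is within the bound $O(nm^2\log(n^2/m))$ stated in [2].

*Remark.* The primal-dual algorithm in the conference version of [2] starts with capacity $r$ on each edge. It repeatedly picks any cut of capacity below $k$, raises the cut's dual variable until an edge becomes tight, and gives that edge its full capacity. The analysis assumes that each chosen cut contains at most $q$ edges that are vulnerable in the output. This can fail, because the output may cross a cut backwards.

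For an example, take $k=3$, $r=1$, all capacities $3$, and edges $sa,sb,ab,at,bt$ of costs $2,1,3,3,2$. If the minimum cut $\{sa,bt\}$ is picked first, both its edges become tight and both are eventually bought. The output then costs $4$. Using $s\,b\,t$ twice and $s\,a\,t$ once costs $3$, although $q=1$. This remark concerns only the conference text; we have not checked the proof in the journal version. Theorem 4 shows that the stated factor is correct.

## 3 Exact Solutions for Fixed $k$

In this section $r\ge1$. We first use Algorithm 1 to find structure in an optimal solution.

**Lemma 5.** *There are an optimal flow $f$ and sets $S_1\subsetneq\dots\subsetneq S_h$, with $h\ge0$, each containing $s$ but not $t$, such that:*

*(i) $f$ is zero on $\delta^-(S_i)$, is positive on every edge of $\delta^+(S_i)$, and exceeds $r$ on at least one of them;*

*(ii) $S_i$ is the set of vertices reachable from $s$ in $G-\delta^+(S_i)$;*

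*(iii) every vulnerable edge of $f$ leaves some $S_i$.*

*Proof.* Take any optimal flow, and lower the capacity of each of its non-vulnerable edges to $\min\{r,U_e\}$. Every flow under the new capacities is optimal for the original instance. Let $f$ be the output of Algorithm 1 for these capacities, with all costs set to $1$. By Lemma 3(b), each vulnerable edge lies in some $C_\theta$. By Lemma 3(c), each edge of any $C_\theta$ is saturated or carries at least $r$ units, so its flow is positive.

Consider the values $\theta$ for which $C_\theta$ contains a vulnerable edge. No flow enters $P_\theta$, so (1) gives $s\in P_\theta$, $t\notin P_\theta$ and $f(C_\theta)=k$. Let $S$ be the set of vertices reachable from $s$ inside $P_\theta$. Then (ii) holds for $S$, and $\delta^+(S)\subseteq C_\theta$. Moreover,

$$k=f(\delta^+(S))-f(\delta^-(S))\le f(C_\theta)=k.$$

Equality forces $f(\delta^-(S))=0$ and $\delta^+(S)=C_\theta$. The sets $S$ grow with $\theta$, and the distinct ones form the required chain. □

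A *state* is a vector $x\in\mathbb Z_{\ge0}^E$ with $x(E)=k$ and some entry greater than $r$. Let $S_x$ be the set of vertices reachable from $s$ along edges with $x_e=0$, and let $\mu_x(v)=x(\delta^-(\{v\}))$. We add two special states, both with vector $0$. The *start* has set $S=\emptyset$ and $\mu=k\mathbf 1_s$. The *end* has set $S=V$ and $\mu=k\mathbf 1_t$.

For a vector $g$ on the edges, let $\partial g(v)$ be its inflow minus its outflow at $v$.

**Algorithm 2** STATE-PATH

1. For each pair of states with $S_x\subsetneq S_y$, let $E_{xy}$ be the set of edges with tail in $S_y\setminus S_x$.
2. Create an arc $x\to y$ if some integral vector $g$, supported on $E_{xy}$, satisfies
$$\partial g=\mu_y-\mu_x\qquad\text{and}\qquad 0\le g_e\le\min\{U_e,\max\{r,y_e\}\}\ \text{ for all } e.$$
Store $g$, and give the arc length $c(\{e\in E_{xy}:y_e>r\})$.
3. Return the sum of the vectors stored along a shortest path from the start to the end.

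**Theorem 6.** *For fixed $k$ and $1\le r<k$, Algorithm 2 solves the minimum vulnerability problem exactly in $O(m^{2(k-r)}n^3)$ time.*

*Proof.* Along any path from the start to the end, the sets $E_{xy}$ are disjoint and the differences $\mu_y-\mu_x$ add up to $k\mathbf 1_t-k\mathbf 1_s$. The stored vectors therefore sum to a flow. Each of its vulnerable edges is counted in the length of the path.

It remains to find a path of length at most OPT. Take $f$ and $S_1,\dots,S_h$ from Lemma 5, and let $x^i$ be the restriction of $f$ to $\delta^+(S_i)$. By (1), (i) and (ii), $x^i$ is a state whose set is $S_i$. Let $x^0$ be the start and $x^{h+1}$ the end, with $S_0=\emptyset$ and $S_{h+1}=V$.

Let $f^i$ be the restriction of $f$ to the edges with tail in $S_i$. Since no flow enters $S_i$, we have $\partial f^i=\mu_{x^i}-k\mathbf 1_s$ for $0\le i\le h+1$. Thus $g=f^i-f^{i-1}$ has the support and balances required for the arc $x^{i-1}\to x^i$.

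To check its upper bounds, let $e$ be a vulnerable edge with tail in $S_i\setminus S_{i-1}$. By (iii), $e$ leaves some $S_j$, and necessarily $j\ge i$. Hence $e$ also leaves $S_i$, and $g_e=f_e=x^i_e$. So all these arcs exist. Their lengths count only vulnerable edges of $f$, each at most once.

An ordinary state is obtained by placing $r+1$ units on one edge and then placing the other $k-r-1$ units. There are thus at most $m^{k-r}+2$ states. Each pair is tested by one maximum-flow computation in $O(n^3)$ time [5], and the resulting graph of states is acyclic. □

## 4 A Sublinear Factor for Shared Edges

We now restrict attention to MSE. Let $d$ be the distance from $s$ to $t$.

**Algorithm 3** FLOW-OR-PATH

1. Run Algorithm 1.
2. Return its output or $k$ copies of a shortest $s$-$t$ path, whichever has fewer shared edges.

**Theorem 7.** *On directed graphs without parallel edges, Algorithm 3 is an $O(\min\{n^{2/3},m^{1/2}\})$-approximation for MSE.*

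*Proof.* If $\mathrm{OPT}=0$, the output is optimal by Theorem 4. Otherwise its ratio $\rho$ to OPT satisfies $\rho\le k/2$ and $\rho\le d/\mathrm{OPT}\le d$. We may assume $\mathrm{OPT}<d/2$, since otherwise $\rho\le2$.

Let $L_i$ be the set of vertices at distance $i$ from $s$. For $1\le i\le d$, let $E_i$ be the set of edges from $L_{i-1}$ to $L_i$. These sets are disjoint, and every $s$-$t$ path meets each of them. Fix an optimal solution. More than $d/2$ of the sets $E_i$ contain none of its shared edges, and each such set has at least $k$ edges. Hence
$$m\ge kd/2\ge\rho^2.$$

For each such set, $|L_{i-1}||L_i|\ge k$, and so $|L_{i-1}|+|L_i|\ge2\sqrt k$. Summing these inequalities counts each vertex at most twice, which gives
$$2n\ge d\sqrt k\ge\rho^{3/2}.\qquad\square$$

**Corollary 8.** *On such graphs with $m=O(n)$, including planar and bounded-degree graphs, Algorithm 3 is an $O(\sqrt n)$-approximation for MSE.*

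## 5 Conclusion

The level cuts of a minimum-cost flow are nested and are never crossed backwards. They give both the factor $\lfloor k/(r+1)\rfloor$ and, for $r\ge1$, the chain of cuts behind the exact algorithm. Lemma 5 needs $r\ge1$ to ensure that every edge of a level cut carries flow, so the exact result of [11] for $r=0$ is outside our argument. We leave open whether MSE can be approximated within $o(n^{2/3})$ on dense graphs.
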